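# Exact limits of envelope discriminant analysis for two spherical normal classes, and the effect of dimension selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The envelope discriminant subspace (ENDS) was introduced so that dimension reduction would improve linear discriminant analysis (LDA) instead of reproducing it. We ask how much of this improvement survives as the working dimension $u$ increases, and which $u$ the likelihood selects. For two normal classes with a common spherical covariance and $p/n\to\gamma\in(0,1)$, we find the limit of the globally maximized ENDS likelihood ratio for every fixed $u$. For equal priors we also find the limiting misclassification rate. Both limits are determined by one scalar equation, and they show that ENDS can be worse than LDA even at the true dimension. In the same model, an information criterion with penalty $h\ge1$, $h=o(n)$, selects $\widehat u\sim\operatorname{artanh}(\sqrt\gamma)\sqrt{n/h}$, although the true dimension is at most one. Finally, take any fixed number of normal classes with bounded Mahalanobis distances and a common covariance of polynomially bounded condition number. When $p/n\to\gamma\in(0,1)$, the ENDS classifier selected by AIC or BIC agrees asymptotically with ordinary LDA.

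**Key Words:** Dimension Selection; Envelope Models; Jacobi Matrices; Linear Discriminant Analysis; Marchenko–Pastur Law.

## 1 Introduction

### 1.1 Envelope discriminant analysis

Given a class label $Y$ and a predictor $X\in\mathbb R^p$, a common strategy is to reduce $X$ and then classify. This need not change the classifier: sliced inverse regression followed by LDA gives back LDA. Building on the envelopes of Cook et al. (2010), Zhang and Mai (2019) proposed the ENDS. It is the smallest subspace that preserves the Bayes rule and splits $X$ into two uncorrelated parts. They proved an efficiency gain over LDA for fixed $p$, and they proposed AIC, BIC, likelihood ratio tests and cross-validation for choosing its dimension $u$.

At $u=p$ the ENDS classifier is again LDA. It is natural to ask how quickly it returns to LDA as $u$ increases, and where on this path the information criteria stop. The difficulty is that the estimator solves a non-convex problem over a Grassmannian. When $p$ is comparable to $n$, it cannot be studied by expansion around the true subspace.

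We answer both questions exactly for two spherical normal classes with $p/n\to\gamma\in(0,1)$, taking equal priors for the error rate. The main tool is a sharp trade-off between the two requirements that define the ENDS. A simpler argument shows that, for general covariances of moderate condition number, AIC and BIC remove the first-order gain once $p$ is somewhat larger than $\sqrt n$. All results concern global maximizers of the likelihood.

### 1.2 Review of related work

For fixed $p$, Zhang and Mai (2018) proved that BIC selects the envelope dimension consistently. Schott (2013) studied the likelihood ratio test, and Eck and Cook (2017) addressed selection variability. Jacobson and Zou (2023) found that predictor envelopes of small dimension often have nearly full effective degrees of freedom, which anticipates our conclusions qualitatively. Kwon and Zou (2023) computed proportional limits for envelope regression, with the dimension of the enveloped vector held fixed.

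Proportional limits for LDA and its ridge version are well known (Raudys and Young, 2004; Dobriban and Wager, 2018). In principal component analysis, AIC can be consistent in this regime (Bai et al., 2018).

Our proofs borrow three ideas from spectral theory. Cutting a vector into spectral pieces is the Weyl–von Neumann construction; see Voiculescu (2018) for it and for the related trace-norm obstructions. Comparing periodic and antiperiodic eigenvalues is familiar from bandwidth estimates (Thouless, 1983). Our extremal subspaces use the products of reflections of Cantero et al. (2003), split into Jacobi matrices as in Killip and Nenciu (2004).

Section 2 presents the trade-off. Section 3 treats a fixed working dimension, Section 4 treats the selected dimension, and Section 5 is a short discussion. All proofs are in the Appendix.

## 2 The ENDS-LDA deviance

### 2.1 The model assumptions

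We observe $n$ independent pairs from
$$X\mid(Y=k)\sim N(\mu_k,\Sigma),\qquad \Pr(Y=k)=\pi_k>0,\qquad k=1,\dots,K, \tag{2.1}$$
with $K$ and the $\pi_k$ fixed. Let $S$ and $S_X$ be the within-class and marginal sample covariances, both with divisor $n$. For $\Gamma\in\mathbb R^{p\times u}$ with orthonormal columns, put
$$\Delta(\Gamma)=\log|\Gamma^TS\Gamma|+\log|\Gamma^TS_X^{-1}\Gamma|+\log|S_X|-\log|S|,\qquad \Delta_u=\min_\Gamma\Delta(\Gamma).$$
Up to a constant, this is objective (3.7) of Zhang and Mai (2019). The likelihood ratio statistic against unrestricted LDA is $n\Delta_u$.

Let $\widehat\Gamma$ be a global minimizer. Ties are broken by a rotation-equivariant rule that uses only $S$, the class sizes and the differences of the sample means. The LDA and ENDS estimators of $\beta_k=\Sigma^{-1}(\mu_k-\mu_1)$ are
$$\widetilde\beta_k=S^{-1}(\bar X_k-\bar X_1),\qquad \widehat\beta_k=\widehat\Gamma(\widehat\Gamma^TS\widehat\Gamma)^{-1}\widehat\Gamma^T(\bar X_k-\bar X_1).$$
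Each classifier is the Bayes rule of its fitted model.

Our exact limits assume
$$K=2,\qquad \Sigma=\sigma^2I_p,\qquad \|\mu_2-\mu_1\|/\sigma\to\delta\in[0,\infty),\qquad p/n\to\gamma\in(0,1). \tag{2.2}$$
The true ENDS is then $\operatorname{span}(\mu_2-\mu_1)$. Throughout,
$$r=\sqrt\gamma,\qquad a=\operatorname{artanh}r,\qquad \tau=1+\pi_1\pi_2\delta^2/\gamma .$$

### 2.2 A sharp trade-off

Let $A$ be a bounded, positive, invertible operator on a real Hilbert space, and let $v$ be a unit vector. For a $u$-dimensional subspace $\mathcal S$ with orthonormal basis $\Gamma$, define *angles* $\theta_1,\dots,\theta_u\ge0$ and a *residual* $\ell$ by
$$\cosh^2\theta_i=\lambda_i\{(\Gamma^TA\Gamma)(\Gamma^TA^{-1}\Gamma)\},\qquad \ell=\min_{x\in\mathcal S}(v-x)^TA^{-1}(v-x).$$
The numbers $\tanh\theta_i$ are the canonical correlations between $\mathcal S$ and $\mathcal S^\perp$ under the covariance $A$.

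For two classes, $S_X=S+t_nv_nv_n^T$, where $v_n$ is the direction of $\bar X_2-\bar X_1$ and $t_n=\widehat\pi_1\widehat\pi_2\|\bar X_2-\bar X_1\|^2$. With $(A,v)=(S,v_n)$, the determinant lemma gives
$$\Delta(\Gamma)=2\sum_{i=1}^u\log\cosh\theta_i+\log(1+t_n\ell). \tag{2.3}$$
The first term measures the failure to reduce $S$. The second measures the failure to contain the mean difference.

Let $\nu_\gamma$ be the Marchenko–Pastur law, supported on $\mathcal I_\gamma=[(1-r)^2,(1+r)^2]$.

**Proposition 1.** *Let $0<\gamma<1$.*

1. *If $A$ is multiplication by $x$ on $L^2(\nu_\gamma)$ and $v=1$, then every finite-dimensional subspace satisfies*
$$\sum_i\theta_i+\operatorname{arsinh}(r\sqrt\ell)\ge a. \tag{2.4}$$
2. *Let $u\ge1$ and $0<\varphi<a$. There are an operator $A$ with spectrum in $\mathcal I_\gamma$, a unit vector $v$ with spectral measure $\nu_\gamma$, and a $u$-dimensional subspace such that $r\sqrt\ell=\sinh\varphi$ and $\theta_1=\dots=\theta_u=(a-\varphi)/u$.*

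The bound (2.4) does not depend on the dimension. Extra dimensions cannot remove the total angle, but they can spread it evenly. Since (2.3) is quadratic in small angles, the likelihood rewards them for doing so.

## 3 Asymptotic properties at a fixed dimension

For $u\ge1$, the equations
$$u\theta+\varphi=a,\qquad \sinh\theta=\tau\sinh\varphi\,\cosh(\theta-\varphi) \tag{3.1}$$
have exactly one solution with $\theta,\varphi>0$ (Appendix B). Define
$$D_u=2u\log\cosh\theta+\log(1+\tau\sinh^2\varphi),$$
$$E_u=\Big(1-\frac{\sinh^2\varphi}{\sinh^2a}\Big)\frac{\cosh2\theta}{\cosh^2a+\sinh^2(\theta-\varphi)}.$$

**Proposition 2.** *Under (2.1) and (2.2), $\Delta_u\to D_u$ in probability for every fixed $u\ge1$.*

For equal means this reads $D_u=2(u+1)\log\cosh\{a/(u+1)\}$. The usual test compares $n\Delta_u$ with $\chi^2_{p-u}$. Its rejection probability therefore tends to one if $D_u>\gamma$, and to zero if $D_u<\gamma$. As $\delta\to\infty$, $D_1\to-\log(1-\gamma)>\gamma$. Hence a sufficiently strong signal makes the test reject the true dimension.

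**Proposition 3.** *Under (2.1) and (2.2) with $\pi_1=\pi_2$, and for every fixed $u\ge1$, the conditional misclassification rate of ENDS-LDA converges in probability to*
$$\Phi\Big(-\frac{\delta^2\sqrt{E_u}}{2\sqrt{\delta^2+4\gamma}}\Big). \tag{3.2}$$

The classical limits for LDA and for the nearest centroid rule are (3.2) with $E_u$ replaced by $1-\gamma$ and by $1$, respectively. Proposition 3 has three consequences.

First, $E_1\to1$ as $\delta\to\infty$. With a strong signal, the true dimension recovers the whole factor $1-\gamma$ lost by LDA.

Second, $\varphi\le\theta\le a/u$, so $E_u=1-\gamma+O(u^{-2})$. The difference from LDA fades on a scale of $u$ that does not grow with $p$.

Third, put $c=(1-\gamma)^{-1/2}$. As $\delta\to0$,
$$E_1/(1-\gamma)\to c(2c+1)/(2c+2),$$
which is less than one for $\gamma\le1/3$. For such $\gamma$ and small $\delta>0$, correctly specified ENDS-LDA has a strictly larger limiting error than LDA.

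| $u$ | 1 | 2 | 3 | 5 | LDA |
|---|---|---|---|---|---|
| $D_u$ | 0.546 | 0.326 | 0.230 | 0.145 | 0 |
| $E_u$ | 0.871 | 0.620 | 0.558 | 0.523 | 0.500 |
| Error (%) | 22.3 | 26.0 | 27.1 | 27.7 | 28.2 |

Table 1: Values of the limiting formulas for $\gamma=1/2$, $\delta=2$ and equal priors.

## 4 Selecting the ENDS dimension

For ENDS-LDA, an information criterion selects
$$\widehat u\in\arg\min_{0\le u\le p}\{\Delta_u+(K-1)hu/n\},$$
where $h=2$ for AIC and $h=\log n$ for BIC. We begin with general $K$ and $\Sigma$. Write $\operatorname{cond}$ for the condition number and $\|x\|_\Sigma^2=x^T\Sigma x$.

**Proposition 4.** *Let $d=K-1$. For any data set with nonempty classes and $S>0$,*
$$\Delta_{\widehat u}+\frac{dh\widehat u}{n}\le d\sqrt{\frac{dh}{n}}\,\log\operatorname{cond}(S)+\frac{d^2h}{n}. \tag{4.1}$$
*Suppose further that (2.1) holds with bounded Mahalanobis distances between the means, that $\limsup p/n<1$ and $h\ge1$, and that*
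$$\{1+\log\operatorname{cond}(\Sigma)\}\sqrt{nh}=o(p). \tag{4.2}$$
*Then, at the selected dimension,*
$$\frac{\widehat u}{p}\to0\qquad\text{and}\qquad\frac{\sum_k\|\widehat\beta_k-\widetilde\beta_k\|_\Sigma^2}{\sum_k\|\widetilde\beta_k-\beta_k\|_\Sigma^2}\to0$$
*in probability. If also $\liminf p/n>0$, the probability that ENDS-LDA and LDA disagree on a new observation tends to zero.*

Under these conditions the criterion reports a drastic reduction, yet returns LDA to first order. This happens whether the true ENDS has dimension one or $p$. In the spherical model we can identify the reported dimension.

**Proposition 5.** *Under (2.1) and (2.2), if $h\ge1$ and $h=o(n)$, then*
$$\widehat u\sqrt{h/n}\to\operatorname{artanh}\sqrt\gamma\quad\text{in probability}.$$

The limit does not involve $\delta$. It is one quarter of the length of $\mathcal I_\gamma$ on the logarithmic scale. To first order, the selected dimension measures the spread of the sample eigenvalues.

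## 5 Discussion

In proportional dimension the ENDS can improve substantially on LDA, as Table 1 shows. Under the conditions of Proposition 4, however, AIC and BIC discard that improvement, and a small ratio $\widehat u/p$ is no evidence of envelope structure. This favors selection by cross-validated error, which Zhang and Mai (2019) used for their real data.

Our exact formulas are restricted to two spherical classes. We have not treated ENDS-QDA or the local optima returned by particular algorithms, and we do not claim that (4.2) is necessary.

## Appendix

## A Proof of Proposition 1

### A.1 Two facts about angles

Subscripts 1 and 2 denote blocks for $\mathcal S$ and $\mathcal S^\perp$. Thus $\ell=v_2^TA_{22}^{-1}v_2$.

*Reflection.* Let $R=I-2P_{\mathcal S}$. One block diagonal congruence turns the diagonal blocks of both $A$ and $RAR$ into identities. Their off-diagonal blocks are then opposite, with singular values $\tanh\theta_i$. Hence
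$$\text{apart from eigenvalues equal to }1,\ A^{-1}RAR\text{ has the eigenvalues }e^{\pm2\theta_i}. \tag{A.1}$$
In particular $\theta_i\le\frac12\log\operatorname{cond}(A)$. By the min–max principle, if $e^{-\eta}A\le A'\le e^\eta A$, the ordered angles for $A$ and $A'$ differ by at most $\eta$.

*Bordering.* Add a coordinate $e_0$ and set
$$C=\begin{pmatrix}1&rv^T\\ rv&A+r^2vv^T\end{pmatrix}.$$
Let $\theta_0^+,\dots,\theta_u^+$ be the angles of $\operatorname{span}(e_0)\oplus\mathcal S$ for $C$. The operators $A$ and $C$ have the same Schur complement $N=A_{22}-A_{21}A_{11}^{-1}A_{12}$ on $\mathcal S^\perp$. Put
$$Z=N^{-1/2}A_{22}N^{-1/2},\qquad w=rN^{-1/2}v_2.$$
On a $(u+1)$-dimensional space containing $w$ and the range of $Z-I$, the eigenvalues of $Z$ are $1$ and the $\cosh^2\theta_i$. Those of $Z+ww^T$ are the $\cosh^2\theta_i^+$. Since $w^TZ^{-1}w=r^2\ell$,
$$\prod\cosh^2\theta_i^+=(1+r^2\ell)\prod\cosh^2\theta_i. \tag{A.2}$$

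By interlacing, the log-eigenvalues move across nonoverlapping intervals in $[0,\infty)$, of total length $\log(1+r^2\ell)$. The increase in the sum of the angles is the integral of $f'$ over these intervals, where $f(y)=\operatorname{arcosh}(e^{y/2})$ is strictly concave. Therefore
$$\sum\theta_i^+\le\sum\theta_i+\operatorname{arsinh}(r\sqrt\ell), \tag{A.3}$$
with equality only if the intervals fill an initial segment of $[0,\infty)$.

### A.2 The inequality

In the basis $e_1,e_2,\dots$ of orthonormal polynomials of $\nu_\gamma$, we have $v=e_1$ and $A=(I+rV)(I+rV)^T$, where $Ve_j=e_{j+1}$. Then $C$ has the same form on $e_0,e_1,\dots$, and
$$(C^{-1})_{ij}=(-r)^{|i-j|}/(1-r^2).$$
By continuity we may assume that $\mathcal S\subset\operatorname{span}(e_1,\dots,e_m)$. Let $R$ be the reflection that equals $-I$ on $\operatorname{span}(e_0)\oplus\mathcal S$. The matrix $\Xi=RCR-C$ is supported on the coordinates $0,\dots,m+1$.

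For large $q$, define $C_\pm$ on the coordinates $0,\dots,q-1$ to have diagonal entries $1+r^2$, adjacent entries $r$, and corner entries $\pm r$. Since $Re_0=-e_0$ and $Re_{q-1}=e_{q-1}$,
$$RC_+R=C_-+\Xi.$$

Let $x_j=1+r^2+2r\cos(\pi j/q)$. In decreasing order, the eigenvalues of $C_+$ are $x_0,x_2,x_2,x_4,\dots$. Those of $C_-$ are $x_1,x_1,x_3,x_3,\dots$. The $j$th pair is thus $\{x_{j-1},x_j\}$.

For positive definite $B_1,B_2$, the vector $\log\lambda^\downarrow(B_2)-\log\lambda^\downarrow(B_1)$ is majorized by $\log\lambda(B_1^{-1}B_2)$ (Bhatia, 1997, Section III.4). It follows that
$$\sum_j|\log\lambda_j(I+C_-^{-1}\Xi)|\ge\sum_{j=1}^q\log\frac{x_{j-1}}{x_j}=4a.$$

As $q\to\infty$, each fixed entry of $C_-^{-1}$ is a Riemann sum converging to the corresponding entry of $C^{-1}$. By (A.1), the left side tends to $4\sum\theta_i^+$. Hence $\sum\theta_i^+\ge a$, and (A.3) gives (2.4).

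### A.3 The extremal subspace

Put $\theta=(a-\varphi)/u$ and
$$k(x)=\frac{\cosh2a\,\sinh x+\sinh\theta}{\sinh2a}.$$
Set $\psi_j=0$ for $j\le0$, $m_j=0$ for $j<0$, and $m_0=\tanh\varphi/r$. For $1\le j\le u$ set
$$\psi_j=2\varphi+2(j-1)\theta,\qquad m_j=\frac{k(\psi_j+\theta)}{\cosh(\psi_j+\theta)}.$$
We have $\cosh x-k(x)=\{\sinh(2a-x)-\sinh\theta\}/\sinh2a$ and $\psi_u+\theta=2a-\theta$. Thus $0\le m_j\le1$ and $m_u=1$.

*The operator.* Take an orthonormal basis $\{e_j^\pm:j\le u\}$. Let $\alpha_j=\arctan e^{\psi_j}$ and
$$x_j=\cos\alpha_j\,e_j^++\sin\alpha_j\,e_j^-,\qquad y_j=\sin\alpha_j\,e_j^+-\cos\alpha_j\,e_j^-,\qquad g_j=(e_j^++e_j^-)/\sqrt2.$$
Define a reflection $L$ by $Le_j^\pm=\pm e_j^\pm$. Define a reflection $M$ that fixes $x_u$ and acts on each pair $(x_j,y_{j+1})$, $j<u$, by
$$\begin{pmatrix}m_j&\sqrt{1-m_j^2}\\ \sqrt{1-m_j^2}&-m_j\end{pmatrix}.$$

The orthogonal operator $O=LM$ satisfies $Og_j=g_{j+1}$ for $j<0$. It therefore maps $\mathcal H_0=\{g_j:j<0\}^\perp$ onto $\mathcal H_1=\{g_j:j\le0\}^\perp$. Its restriction $V$ to $\mathcal H_1$ is an isometry, and $\ker V^T$ is spanned by $v=Og_0$.

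Let $A=(I+rV)(I+rV)^T$. Its spectrum lies in $\mathcal I_\gamma$. By the Wold decomposition, $v$ has spectral measure $\nu_\gamma$.

The bordered operator $C$ has the same form on $\mathcal H_0$, with $e_0=g_0$. Put $\widehat A=(1+r^2)I+r(LM+ML)$. Then $C+r^2g_0g_0^T$ and $C^{-1}$ are the compressions to $\mathcal H_0$ of $\widehat A$ and $\widehat A^{-1}$, respectively.

*Its blocks.* The operator $\widehat A$ commutes with $L$. In the bases $(e_j^\pm)$, its two blocks are tridiagonal:
$$(\widehat A_\pm)_{jj}=1+r^2\pm r\,\frac{m_je^{\mp\psi_j}-m_{j-1}e^{\pm\psi_j}}{\cosh\psi_j},$$
$$(\widehat A_\pm)_{j,j+1}=\frac{r\sqrt{1-m_j^2}\;e^{\pm(\psi_{j+1}-\psi_j)/2}}{\sqrt{\cosh\psi_j\cosh\psi_{j+1}}}.$$

Eliminate the indices $j<0$ by a Schur complement, and call the results $\widetilde A_\pm$. This subtracts $r^2$ from the $(0,0)$ entry and leaves $1\pm\tanh\varphi$ there. So the first column of $\widetilde A_\pm$ is $e^{\pm\varphi}$ times a common vector.

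Next eliminate the index $0$, and call the results $\Omega_\pm$. This subtracts $(r^2-\tanh^2\varphi)e^{\pm\varphi}\cosh\varphi/\cosh2\varphi$ from the $(1,1)$ entry.

We claim that $e^{-\theta}\Omega_+-e^\theta\Omega_-=0$. This is clear off the diagonal. The $j$th diagonal entry is
$$-2(1+r^2)\sinh\theta+\frac{2r}{\cosh\psi_j}\{k(\psi_j+\theta)-k_j^-\},$$
where $k_j^-=m_{j-1}\cosh(\psi_j-\theta)=k(\psi_j-\theta)$ for $j\ge2$, and
$$k_1^-=r^{-1}\sinh\varphi\cosh(\varphi-\theta)+r\cosh\varphi\sinh(\varphi-\theta)=k(\psi_1-\theta).$$
Each entry vanishes because $2r\coth2a=1+r^2$.

*The angles.* We have shown that
$$\widetilde A_\pm=T\operatorname{diag}\{1\pm\tanh\varphi,\ (1\pm\tanh\theta)\Omega\}T^T,\qquad T=\begin{pmatrix}1&0\\ *&I_u\end{pmatrix},$$
with common $T$ and $\Omega$. Average these two matrices, and separately average their inverses. This shows that the compressions of $C$ and $C^{-1}$ to $(g_0,\dots,g_u)$ are
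$$T\operatorname{diag}(1,\Omega)T^T\qquad\text{and}\qquad T^{-T}\operatorname{diag}(\cosh^2\varphi,\ \cosh^2\theta\,\Omega^{-1})T^{-1}.$$
For $\Gamma=(g_1,\dots,g_u)$ it follows that $\Gamma^TA\Gamma=\Omega$ and $\Gamma^TA^{-1}\Gamma=\cosh^2\theta\,\Omega^{-1}$. So all angles equal $\theta$, and (A.2) gives $1+r^2\ell=\cosh^2\varphi$. ∎

## B Proof of Proposition 2

### B.1 The scalar problem

Consider minimizing
$$2\sum\log\cosh\theta_i+\log(1+\tau\sinh^2\varphi)$$
over nonnegative variables with $\sum\theta_i+\varphi\ge a$. At a minimum the constraint is active. By strict convexity, all $\theta_i$ equal $\theta=(a-\varphi)/u$.

With $x=\tanh\varphi$, half the derivative in $\varphi$ is
$$\frac{\tau x}{1+(\tau-1)x^2}-\tanh\theta.$$
The fraction is increasing while it is below one, and afterwards it stays at least one. The derivative is negative at $0$ and positive at $a$, so it has exactly one zero. This zero is the solution of (3.1), and the minimum is $D_u$.

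### B.2 The sample spectrum

Take $\sigma=1$. Given the labels, with both classes nonempty, $nS$ is Wishart with $n-2$ degrees of freedom and is independent of the sample means. Gaussian concentration gives $t_n\to t:=\gamma\tau$. The extreme eigenvalues of $S$ converge to the endpoints of $\mathcal I_\gamma$ (Davidson and Szarek, 2001, Theorem II.13).

Let $G(z)=\int(x-z)^{-1}d\nu_\gamma(x)$, and let $\mathcal J$ be a compact subinterval of the interior of $\mathcal I_\gamma$. Theorem 2.2 of Alt et al. (2017) implies that
$$\sup_{x\in\mathcal J}\big|\{(S-z)^{-1}\}_{11}-G(z)\big|\to0,\qquad z=x+iy,\quad y=n^{-3/4},$$
outside events of summable probability. By rotation invariance the same holds for $v_n^T(S-z)^{-1}v_n$.

Let $\nu_n$ be the spectral measure of $v_n$. Its Poisson smoothing at height $y$ thus converges uniformly on $\mathcal J$ to the density of $\nu_\gamma$. In particular, intervals of length $y$ there have mass $O(y)$. Smoothing changes the indicator of an interval $I$ by $O\{y/(y+\operatorname{dist}(\cdot,\partial I))\}$, so it changes $\nu_n(I)$ by $O(y\log n)$. Therefore, for every such $\mathcal J$,
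$$\nu_n(I)/\nu_\gamma(I)\to1\quad\text{uniformly over intervals }I\subset\mathcal J\text{ with }|I|\ge n^{-2/3}. \tag{B.1}$$
These statements hold almost surely by Borel–Cantelli, and we argue along such a sample path.

### B.3 Lower bound

Choose $\gamma_n\downarrow\gamma$ so slowly that $\mathcal I_{\gamma_n}$ contains the spectrum of $S$. Partition $\mathcal I_{\gamma_n}$ into equal intervals $I$ of length $\eta\asymp n^{-3/5}$.

Embed the spectral subspace of $S$ for each $I$ isometrically into $L^2(I,\nu_{\gamma_n})$, sending the component of $v_n$ to a nonnegative constant. The combined isometry $\iota$ satisfies
$$\|\iota v_n-1\|^2\le\sum_I|\nu_n(I)-\nu_{\gamma_n}(I)|\to0,$$
by (B.1) and because both measures have total mass one.

Replace $S$ and multiplication by $x$ by their step approximations on this partition. The map $\iota$ intertwines these approximations exactly. By Section A.1, embedding a subspace therefore changes each angle by $O(\eta)$. It changes $\ell$ by $o(1)$.

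Proposition 1 now gives, uniformly over subspaces of $\mathbb R^p$ of dimension $O(\sqrt n)$,
$$\sum\theta_i+\operatorname{arsinh}(r\sqrt\ell)\ge a-o(1). \tag{B.2}$$
Together with (2.3) and Section B.1, this gives $\liminf\Delta_u\ge D_u$.

### B.4 Upper bound

Take $(A,v,\Gamma)$ from Proposition 1(2), with $\varphi$ as in (3.1). Fix a partition of $\mathcal I_\gamma$ of mesh $\eta$, assigning outlying sample eigenvalues to the end intervals.

In each interval, the components of $v$ and $\Gamma$ span at most $u+1$ dimensions. By (B.1), the corresponding spectral subspace of $S$ eventually has at least that dimension. Embed the former isometrically into the latter, aligning the component of $v$ with that of $v_n$.

The image $\Gamma_n$ of $\Gamma$ has orthonormal columns. The quantities $\Gamma_n^TS^{\pm1}\Gamma_n$, $\Gamma_n^TS^{-1}v_n$ and $v_n^TS^{-1}v_n$ are within $O(\eta)+o(1)$ of their counterparts for $(A,v,\Gamma)$. Hence $\limsup\Delta_u\le D_u+O(\eta)$. Let $\eta\to0$. ∎

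## C Proof of Proposition 3

Write $\Omega=\widehat\Gamma^TS\widehat\Gamma$, $b=\widehat\Gamma^Tv_n$ and $q_j=b^T\Omega^{-j}b$. The squared cosine between $\widehat\beta_2$ and $v_n$ is $q_1^2/q_2$. The main task is to show that it tends to $E_u$.

The Jacobi matrix of Section A.2 is norm continuous in $\gamma$. By Section B.3 we may therefore replace $(S,v_n,\widehat\Gamma)$ by $(A,v,\Gamma)$, with $(A,v)$ as in Proposition 1(1). This changes $\Omega$ and $b$ by $o(1)$. The subspaces then form a minimizing sequence for (2.3) with $t_n=t$. We suppress the sequence index.

### C.1 Structure of a minimizing sequence

By Section B.1, $\theta_i\to\theta$ and $r^2\ell\to\sinh^2\varphi$. Since $\sum\theta_i^+\ge a$, inequality (A.3) becomes an equality in the limit.

At any limit point, $Z=\operatorname{diag}(\cosh^2\theta\,I_u,1)$ and $w=(w_1,w_0)$. Suppose that $w_1\ne0$. On the plane spanned by $w_1$ and the last coordinate, $Z+ww^T-\cosh^2\theta\,I$ has determinant $-\|w_1\|^2\sinh^2\theta<0$. The intervals in (A.3) then leave a gap, which contradicts equality.

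Hence $w^T(Z-I)w\to0$, that is, $A_{12}N^{-1}v_2\to0$. By the block inverse formula,
$$A_{12}A_{22}^{-1}v_2\to0. \tag{C.1}$$

Let $B=A+tvv^T$. In graph coordinates around $\Gamma$, the objective has gradient $2(A_{21}\Omega^{-1}-B_{22}^{-1}B_{21})$ and uniformly bounded second derivatives. The gradient therefore tends to zero.

Put $\rho=\tanh\theta$ and $W=A_{21}\Omega^{-1}/\rho$. From now on $\ell$ denotes its limit. By (3.1),
$$c:=\frac{t}{\rho(1+t\ell)}=\frac{r^2}{\sinh\varphi\cosh\varphi}.$$
The gradient condition reads $\rho B_{22}W=\rho W\Omega+tv_2b^T+o(1)$. Multiplying it by $v_2^TA_{22}^{-1}$ and using (C.1), we get
$$v_2^TW=c\ell\,b^T+o(1),\qquad A_{22}W=W\Omega+cv_2b^T+o(1).$$
Multiplying the second relation by $W^TA_{22}^{-1}$ gives
$$W^TW=\rho^{-2}\Omega^{-1}A_{12}A_{22}^{-1}A_{21}+o(1)\to I_u.$$
Consequently
$$A(\Gamma\pm W)=(1\pm\rho)(\Gamma\pm W)\Omega\pm cv_2b^T+o(1). \tag{C.2}$$
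The block inverse formula and (C.1) also give
$$\cosh^2a=v^TA^{-1}v=\ell+q_1\cosh^2\theta+o(1). \tag{C.3}$$

### C.2 A functional equation

Pass to a subsequence along which $\Omega$, $b$ and the spectral measure of $v_2$ converge. Let $G_2$ be the Stieltjes transform of the limiting measure, which is supported in $\mathcal I_\gamma$. Using the limits of $\Omega$ and $b$, define the rational functions
$$G_\pm(z)=b^T\{(1\pm\rho)\Omega-z\}^{-1}b,\qquad F=\ell+\tfrac12(G_++G_-),\qquad U=1-\tfrac c2(G_+-G_-).$$
For nonreal $z$, (C.2) yields
$$\tfrac12\sum_\pm(\Gamma\pm W)\{(1\pm\rho)\Omega-z\}^{-1}b=(A-z)^{-1}(v-Uv_2)+o(1).$$
Take inner products with $v$ and with $v_2$, and eliminate $v^T(A-z)^{-1}v_2$. In the limit,
$$G-F=U^2(G_2-\ell). \tag{C.4}$$

The transform $G$ is bounded and satisfies $\gamma zG^2+(z+\gamma-1)G+1=0$. Therefore
$$\Psi:=\frac{\gamma zF^2+(z+\gamma-1)F+1}{U^2}=(\ell-G_2)\{\gamma z(F+G)+z+\gamma-1\}.$$

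We show that the rational function $\Psi$ has no finite pole. The second expression excludes nonreal poles. All poles of $F$ and $U$ are simple, so the first expression shows that $\Psi$ is regular at every pole of $U$.

Now let $U$ be regular at a real point $x$. Both $F-\ell$ and $G_2$ are transforms of positive measures. Comparing the masses at $x$ in (C.4) shows that $F$ is regular at $x$. If $x\notin\mathcal I_\gamma$, the second expression shows that $\Psi$ is regular there too.

If $x\in\mathcal I_\gamma$, a pole would require $U(x)=0$. Then (C.4) would give $\operatorname{Im}G(x+iy)=O(y)$. This is impossible, because $\int(s-x)^{-2}d\nu_\gamma(s)=\infty$ throughout the closed interval $\mathcal I_\gamma$.

Thus $\Psi$ is a polynomial. At infinity it equals $\ell(1+\gamma\ell)z+O(1)$. By (C.3), $F(0)=\cosh^2a=1/(1-\gamma)$, while $U(0)>0$. So $\Psi(0)=0$, and we have proved
$$\gamma zF^2+(z+\gamma-1)F+1=\ell(1+\gamma\ell)\,zU^2. \tag{C.5}$$

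Put $\omega=\sinh^2a-\sinh^2\varphi$. From (C.3) and the definitions,
$$q_1=\frac{\omega}{r^2\cosh^2\theta},\qquad U(0)=1+\frac{\rho\,\omega}{\sinh\varphi\cosh\varphi},\qquad F'(0)=q_2\cosh^2\theta\cosh2\theta.$$
Differentiating (C.5) at zero gives
$$\frac{r^2F'(0)}{\cosh^2a}=\sinh^2a\cosh^2a-(\sinh\varphi\cosh\varphi+\rho\,\omega)^2=\frac{\omega\{\cosh^2a+\sinh^2(\theta-\varphi)\}}{\cosh^2\theta}.$$
Hence $q_2>0$ and $q_1^2/q_2=E_u$ along every convergent subsequence.

### C.3 The error rate

Let $e=(\bar X_1+\bar X_2-\mu_1-\mu_2)/2$. With equal priors, Gaussian concentration gives
$$v_n^T(\mu_2-\mu_1)\to\frac{\delta^2}{\sqrt{\delta^2+4\gamma}},\qquad v_n^Te\to0,\qquad\|e\|=O_p(1),\qquad\log(\widehat\pi_2/\widehat\pi_1)\to0.$$

Condition on the labels and the sample means. By equivariance, the component of $\widehat\beta_2$ orthogonal to $v_n$ has a uniformly distributed direction. Its norm is $O_p(1)$, so its inner products with $\mu_2-\mu_1$ and $e$ tend to zero. Also $\|\widehat\beta_2\|$ has a positive limit.

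The error in each class is therefore
$$\Phi\{-\widehat\beta_2^T(\mu_2-\mu_1)/(2\|\widehat\beta_2\|)+o_p(1)\},$$
which converges to (3.2). ∎

## D Proof of Proposition 4

Let $\Lambda=\log\operatorname{cond}(S)$. Divide the range of the eigenvalues of $\log S$ into $m$ equal cells. Project the span of the sample mean differences onto the spectral subspace of each cell, and take the direct sum.

This subspace has dimension at most $dm$ and contains the mean differences. By (A.1), applied in each cell, its angles are at most $\Lambda/(2m)$. Its deviance is therefore
$$2\sum\log\cosh\theta_i\le\sum\theta_i^2\le d\Lambda^2/(4m).$$
Taking $m=1+\lfloor\frac\Lambda2\sqrt{n/(dh)}\rfloor$ proves (4.1).

Let $M$ have columns $\sqrt{\widehat\pi_k}(\bar X_k-\bar X)$, so that $S_X=S+MM^T$. Put
$$\widehat H=\widehat\Gamma(\widehat\Gamma^TS\widehat\Gamma)^{-1}\widehat\Gamma^T,\qquad N=M^TS^{-1}M,\qquad\widehat N=M^T\widehat HM\le N.$$
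Since $|\widehat\Gamma^TS_X\widehat\Gamma|\,|\widehat\Gamma^TS_X^{-1}\widehat\Gamma|\ge1$, concavity of the log determinant gives
$$\Delta_{\widehat u}\ge\log|I+N|-\log|I+\widehat N|\ge\frac{\operatorname{tr}(N-\widehat N)}{1+\|N\|}. \tag{D.1}$$
With $\widetilde b_k=S^{-1}(\bar X_k-\bar X)$ and $\widehat b_k=\widehat H(\bar X_k-\bar X)$, the trace equals $\sum_k\widehat\pi_k\|\widehat b_k-\widetilde b_k\|_S^2$.

Under the model, with probability tending to one, the eigenvalues of $\Sigma^{-1/2}S\Sigma^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$. Also $\|N\|=O_p(1)$. Thus (4.1), (4.2) and (D.1) give
$$\widehat u=o_p(p),\qquad\|\widehat b_k-\widetilde b_k\|_\Sigma^2=o_p(p/n).$$
The second bound passes to $\widehat\beta_k-\widetilde\beta_k$ by taking differences.

Given $S$ and the labels, $\Sigma^{1/2}(\widetilde\beta_2-\beta_2)$ is normal. With probability tending to one, its covariance is at least a constant times $I_p/n$. By Anderson's inequality, its squared norm is at least a constant times $p/n$ with probability tending to one. This proves the ratio statement.

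Finally, the LDA scores are $\log\widehat\pi_k+\widetilde b_k^T\{x-(\bar X_k+\bar X)/2\}$. The ENDS scores use $\widehat b_k$ in place of $\widetilde b_k$. At a new observation the two sets of scores differ by $o_p(1)$.

Given the data and the new label, each difference of two LDA scores is normal. If $\liminf p/n>0$, its variance $\|\widetilde b_j-\widetilde b_k\|_\Sigma^2$ is bounded away from zero with probability tending to one, again by Anderson's inequality. The two classifiers therefore agree with probability tending to one. ∎

## E Proof of Proposition 5

### E.1 A localized basis

We use the root-raised-cosine function $\xi(x)=(4/\pi)\cos(2\pi x)/(1-16x^2)$. Its Fourier transform is $\cos(s/4)1_{\{|s|\le2\pi\}}$. By Poisson summation and Plancherel's identity, its integer translates are orthonormal and sum to one, and $\int x^2\xi^2=1/16$.

Fix $k$, put $a_j=j-\frac12$, and define
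$$g_j(x)=\sum_{l\in\mathbb Z}\{\xi(x-a_j-2kl)+\xi(x+a_j-2kl)\},\qquad j=1,\dots,k.$$
These functions sum to one. Unfolding the reflections shows that they are orthonormal on $[0,k]$.

Since $|\xi(x)|\le C/(1+x^2)$, for $x\in[0,k]$ we have
$$|x-a_j|\,|g_j(x)-\xi(x-a_j)|\le C\{(x+a_j)^{-1}+(2k-a_j-x)^{-1}\}.$$
The squared $L^2$ norms of these bounds sum to $O(\log k)$. Hence
$$c_k:=\sum_j\int_0^k(x-a_j)^2g_j^2\,dx\le k/16+o(k).$$

### E.2 A nearly optimal subspace

Let $u\to\infty$ with $u=O(\sqrt n)$. Divide the range of the eigenvalues $s_i$ of $H=\log S$ into $\lfloor u/k\rfloor$ equal cells. Their width is $w=\{4a+o(1)\}k/u$. Fix a compact subinterval of the interior of $\log\mathcal I_\gamma$ that omits length $\varepsilon$. Call a cell *interior* if it lies in this subinterval.

In an interior cell, rescale $H$ to an operator $T$ with spectrum in $[0,k]$. Let $v_*$ be the component of $v_n$ in the cell, normalized so that $\|v_*\|^2=k$. By (B.1), its spectral measure for $T$ converges to Lebesgue measure on $[0,k]$, uniformly over the interior cells.

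Let $P$ be the projection onto the span of the vectors $g_j(T)v_*$. This span contains $v_*$, and the Gram matrix of the vectors tends to $I_k$. Therefore
$$\|(I-P)HP\|_F^2\le(w/k)^2\{c_k+o(1)\}.$$
Computing $\operatorname{tr}(PSPS^{-1})$ in an eigenbasis of $S$ gives
$$2\sum\log\cosh\theta_i\le\sum\sinh^2\theta_i=\sum_{i,j}P_{ij}^2\{\cosh(s_i-s_j)-1\}\le\cosh(w)\,\|(I-P)HP\|_F^2.$$

There are at most $\{\varepsilon+o(1)\}/w$ other cells. Split each into $k$ equal parts and use the component of $v_n$ in each part, as in Appendix D. Each such cell contributes at most $w^2/(4k)$ to the deviance.

The direct sum over all cells contains $v_n$ and has dimension at most $u$. Its deviance is at most $\{16a^2c_k/k+\varepsilon a+o(1)\}/u$. Letting $k\to\infty$ and $\varepsilon\to0$ gives
$$\min_{u'\le u}\Delta_{u'}\le\{a^2+o(1)\}/u. \tag{E.1}$$

### E.3 The selected dimension

Put $u_*=a\sqrt{n/h}$. By (4.1), $\widehat u=O(u_*)$ and $\Delta_{\widehat u}\to0$. For each fixed $u$, including $u=0$, $\Delta_u$ has a positive limit. Hence $\widehat u\to\infty$.

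By (2.3), the residual of the selected subspace tends to zero. Inequality (B.2) and convexity then give
$$\Delta_{\widehat u}\ge2\widehat u\log\cosh\frac{a-o(1)}{\widehat u}=\frac{a^2-o(1)}{\widehat u}.$$
Compare the criterion at $\widehat u$ with the bound (E.1) at $u=\lceil u_*\rceil$. With $x=\widehat u/u_*$, we obtain
$$\{1-o(1)\}/x+x\le2+o(1).$$
This forces $x\to1$. ∎
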